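# Sharp Limits on the Speedup of Metropolis–Hastings by Decomposition Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract** Decomposition sampling runs one Metropolis–Hastings chain on each of $W$ overlapping parts of the sample space and merges the output. This paper determines the largest speedup the method can give. Consider a finite reversible chain with holding probabilities at least $1/4$, and a bounded function whose average over $T$ steps still has variance of order one. The cover is arbitrary. So is the merging rule, except that it sees only the trajectories and must reach a small fixed accuracy for every reweighting of the target by factors between 1 and 2. If it must do so from all warm starts, then order $k^2(T^{1/(2k)}-1)^2$ steps are needed, where $k=\lceil W/2\rceil$. Thus two parts gain at most a constant factor. The original algorithm attains this order on a double well, for all $W$ and $T$. If the chains may swap states, the optimal order for fixed $W$ is $T^{1/W}$. If they do not communicate but their starting states may be chosen, the optimal order is $T$ for one part, $\sqrt T$ for two or three, and $\log^2T$ for four or more. The lower bounds hold for every such chain, and the upper bounds for explicit examples.

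**Keywords** Parallel Computing · Metropolis–Hastings · Stratified MCMC · Lower bounds.

## 1 Introduction

The Metropolis–Hastings (MH) algorithm is slow when the target has modes between which the chain seldom moves. Hallgren and Koski (2014) proposed Decomposition (DC) sampling as a remedy. The sample space is covered by $W$ overlapping parts, one agent runs the chain restricted to each part, and the weights of the parts are recovered from the visits to the overlaps.

The method is meant for systems with few processors. Its authors report a speedup of 10,000 with two agents. They also observe that more parts do not always help, and they mention that the agents might interact.

This paper asks how large the speedup can be for a given $W$. Suppose that plain MH has not converged after $T$ steps. Table 1 gives the smallest total number of steps with which any DC sampler can then succeed.

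**Table 1** Optimal order of the number of steps, for fixed $W$

| Sampler | $W=1$ | $2$ | $3$ | $4$ | $5$ | $6$ |
|---|---|---|---|---|---|---|
| Standard: no communication, any warm start | $T$ | $T$ | $T^{1/2}$ | $T^{1/2}$ | $T^{1/3}$ | $T^{1/3}$ |
| Swapping: exchanges of states, any warm start | $T$ | $T^{1/2}$ | $T^{1/3}$ | $T^{1/4}$ | $T^{1/5}$ | $T^{1/6}$ |
| Seeded: no communication, chosen start | $T$ | $T^{1/2}$ | $T^{1/2}$ | $\log^2T$ | $\log^2T$ | $\log^2T$ |

Each entry is a lower bound for every finite reversible chain with holding probabilities at least $1/4$, and each is attained by an example. The merging rule may be any function of the trajectories, but it must have a small error for all bounded reweightings of the target. For the first row we also find the dependence on $W$, with constants independent of both $W$ and $T$.

A review of earlier work shows that it mostly concerns upper bounds. DC sampling is a form of umbrella sampling, Torrie and Valleau (1977), with hard walls as in Virnau and Müller (2004). Dinner et al (2020) prove that stratification can replace a cost exponential in the inverse temperature by a polynomial one, using a growing number of strata. Lee et al (2026) give non-asymptotic guarantees for Gaussian windows. Dupuis and Wu (2020) optimize the exponent for a fixed number of tempered chains.

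The closest result in the opposite direction is the decomposition theorem of Madras and Randall (2002); see Qin (2025) for recent versions. It bounds the relaxation time of the full chain when all parts mix quickly and overlap well. It thereby limits the speedup of such covers, but it does not treat slowly mixing parts, other estimators or transient runs. Woodard et al (2009) give conditions under which tempering is slow. The oracle lower bounds of Ge et al (2018) and Kolmogorov (2018) are for specially constructed targets. We know of no earlier lower bound for stratified sampling that holds chain by chain, over all covers and merging rules.

The paper has three sections and two appendices. Section 2 defines the samplers and their cost. Section 3 presents three examples.

1. A double well attains the first two rows of Table 1.
2. A cascade attains the third row for $W\ge2$, by extracting information from the burn-in.
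3. The seven-state chain of Hallgren and Koski attains the bound for three standard agents, while two gain at most a constant factor.

The theoretical results are stated in Appendix A and proved in Appendix B.

## 2 Decomposition Sampling and Its Cost

Let $\mathsf S$ be finite. Let $P$ be a transition matrix that is reversible with respect to a positive distribution $\pi$ and satisfies $P(x,x)\ge1/4$ for all $x$. Let $f:\mathsf S\to[-1,1]$ and let $T\ge2$ be an integer. The pair $(P,f)$ is called *$(T,\delta)$-slow* if the stationary chain satisfies

$$\mathbb V\Big[\frac1T\sum_{t=1}^Tf(X_t)\Big]\ge\delta .$$

For a lower bound, something about the target must be unknown. Given $g:\mathsf S\to[0,1]$, put

$$\pi^g\propto(1+g)\pi,\qquad P^g(x,y)=P(x,y)\min\Big\{1,\frac{1+g(y)}{1+g(x)}\Big\}\quad(y\ne x).$$

Thus $P^g$ is the MH chain with proposal $P$ and target $\pi^g$, and $P^0=P$. The task is to estimate $\pi^g(f)$. The designer of the sampler knows $P$, $\pi$ and $f$, but not $g$.

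For $C\subset\mathsf S$, the restricted chain $P^g_C$ rejects the moves of $P^g$ that leave $C$. It is reversible with respect to $\pi^g(\cdot\mid C)$. Agent $j$ runs $P^g_{C_j}$, where $C_1,\dots,C_W$ are arbitrary nonempty sets. In all our examples the sets form a *linked cover*: they cover $\mathsf S$, and the intersections $\Delta_j=C_j\cap C_{j+1}$ are nonempty for $1\le j<W$.

### 2.1 Merging

A *merging rule* is any function of the trajectories that returns an estimate of $\pi^g(f)$.

In the original rule every agent makes $M$ steps. Let $Z_j(\cdot)$ count the visits of agent $j$ at times $0,\dots,M-1$, and put $\Delta_0=\varnothing$. When only consecutive parts intersect, Algorithms 1 and 3 of Hallgren and Koski (2014) give a state $x\in C_j\setminus\Delta_{j-1}$ a weight proportional to

$$Z_j(x)\prod_{i<j}\frac{Z_i(\Delta_i)}{Z_{i+1}(\Delta_i)}.\tag{1}$$

The estimate is the weighted mean of $f$. The estimators of Shirts and Chodera (2008) and Dinner et al (2020), with indicator windows, are also merging rules.

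### 2.2 Starting Values and Interaction

A *warm start* consists of independent initial states with laws $\nu_j\le4\pi^g(\cdot\mid C_j)$. We consider three types of sampler, each with a total cost $N$.

1. In a *standard* sampler the agents run independently, agent $j$ makes $M_j\ge1$ steps, and $N=\sum_jM_j$. All warm starts are admissible.
2. A *swapping* sampler performs $N$ operations, according to a schedule that is fixed in advance or drawn independently of the chains. An operation is either a step of one agent or a swap attempt between two, in the spirit of Geyer (1991). The two agents exchange states if each state lies in the other agent's part. All warm starts are admissible.
3. A *seeded* sampler runs like a standard one, but the designer chooses the initial states $x_j\in C_j$. Only this start is admissible.

A sampler is *$\varepsilon$-accurate* if, for every $g$ and every admissible start, its output is within $\varepsilon$ of $\pi^g(f)$ with probability at least $0.95$.

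A sampler that works from all starting states works from all warm starts. So does one that fails with probability at most $4^{-W}/20$ when started in exact equilibrium. The lower bounds for warm starts therefore cover both cases.

### 2.3 Limits on the Cover

The results are expressed through

$$F_r(T)=r^2\big(T^{1/(2r)}-1\big)^2 .$$

For fixed $r$ this is of order $T^{1/r}$. It decreases to $\frac14\log^2T$ as $r\to\infty$.

An informal explanation is as follows. An agent crosses the bottleneck quickly only if its part has very small probability. That part must be linked to the bulk of the distribution through parts of increasing probability, and each link costs about the ratio of two consecutive probabilities. The resulting trade-off is familiar from multilevel splitting, see Glasserman et al (1999). An agent in a heavy part never crosses the bottleneck, so each side needs its own ladder. This produces $\lceil W/2\rceil$. Swaps let one ladder serve both sides.

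The proofs must exclude every other use of the parts. They construct a reweighting $g$, adapted to the sampler, that changes the answer and is nearly invisible in the trajectories.

## 3 Examples and Results

The examples are specified by masses $m(x)$ and symmetric conductances $w(x,y)$. Then $\pi\propto m$ and $P(x,y)=w(x,y)/m(x)$ for $y\neq x$. The chain $P^g$ has masses and conductances

$$m^g(x)=(1+g(x))\,m(x),\qquad w^g(x,y)=w(x,y)\min\{1+g(x),1+g(y)\}.$$

Each lies between one and two times the original.

### 3.1 A Double Well

Place the states $-n,\dots,-1,1,\dots,n$ on a path. Put

$$m(x)=2^{|x|},\qquad w(x,y)=\tfrac14\min\{m(x),m(y)\}\ \text{ for neighbours},\qquad f=\operatorname{sign}.$$

A stationary step changes the sign with probability at most $2^{-n-1}$, and $\pi(f)=0$. The pair is therefore $(T,\frac12)$-slow whenever $2^n\ge T$.

For the standard sampler take $k\le n$ and $\ell_i=\lceil in/k\rceil$. The $2k-1$ parts, ordered from left to right, are

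$$\{|x|\le\ell_1\},\qquad[\ell_{i-1},\ell_i],\qquad[-\ell_i,-\ell_{i-1}],\qquad i=2,\dots,k.\tag{2}$$

They are merged by the original rule (1).

For the swapping sampler take $n=W\ell$ and the two-sided parts

$$C_j=\{(j-1)\ell\le|x|\le j\ell\},\qquad j=1,\dots,W.\tag{3}$$

Each operation is drawn uniformly from the $W$ steps and the $W-1$ swap attempts between consecutive agents. The output is the average of $f$ along the trajectory of agent $W$.

### 3.2 A Cascade

Here the part of an agent is a sequence of chambers joined by slow leaks. An agent started in the lightest chamber works in each chamber in turn as it drains towards equilibrium. Two agents with interleaved chambers can then measure a whole side of the barrier.

The parameters are integers $n,K,b,\omega\ge2$. There are $2n$ *layers*, in the order $-n,\dots,-1,1,\dots,n$. Put $w_i=b^{|i|-1}$.

- Layers $\pm n$ contain one state each, and the other layers two. These states are called *hubs*.
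- For each pair of hubs in neighbouring layers there is a *link* state joined to both. Two *end* states $z_\pm$ are joined to the hubs of layers $\pm n$. All these edges are called *spokes*, and a spoke at a hub of layer $i$ has conductance $w_i$. The *star* of a hub consists of the hub and the outer ends of its three or four spokes.
- The hubs are partitioned into sequences called *routes*. Along a route $|i|$ is nondecreasing, and no two of its hubs lie in neighbouring layers. A hub of layer $i$ is joined to the next hub of its route by a *leak* of conductance $w_i/K$.
- We set $m(z_\pm)=\omega w_n$. Every other state has mass equal to twice its total conductance. Finally, $f(z_\pm)=\pm1$ and $f=0$ elsewhere.

Each route has one agent. Its part is the union of the stars on the route, and it starts at the first hub. We use two versions.

**Two agents.** Take $n=2$ and $b=\omega$ of order $\sqrt T$. One route consists of the hubs of layer $-1$ followed by the hub of layer $2$. The other is its mirror image.

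**Four agents.** Take $b=2$ and $\omega=n$ of order $\log T$. There is one route for each sign and parity of the layer. In the order negative even, negative odd, positive odd, positive even, the parts form a linked cover.

The stars on a route are disjoint, and inside the part they are joined only by leaks. An agent that takes a spoke therefore waits at its outer end and then returns to the same hub. Call this a *trip*.

**Algorithm 1** Merging in the cascade

> 1. For each hub $q$, keep the trips from $q$ made before the first departure from $q$ along a leak, up to a maximum of $K$ trips. Let $J_q$ be their number.
> 2. In each layer select a hub with the largest $J_q$. The selected hubs and their links form a path from $z_-$ to $z_+$.
> 3. Let $Z_i^-$ and $Z_i^+$ be the times that the kept trips from the selected hub of layer $i$ spend at its left and right neighbours on the path.
> 4. Put $\hat\rho=\prod_iZ_i^+/Z_i^-$ and return $(\hat\rho-1)/(\hat\rho+1)$. Return 0 if a run ends too early or a count vanishes.

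The second hub in a layer protects against an early leak from the first.

### 3.3 The Seven-State Chain

Consider the matrix (5) of Hallgren and Koski (2014), and write $\alpha$ for its small parameter. It is reversible with masses

$$\Big(1-\alpha,\ 1-\alpha,\ 1,\ \frac{2\alpha}{1-\alpha},\ \frac{2\alpha}{1-\alpha},\ 2\alpha,\ \frac23\Big),$$

and its holding probabilities are at least $1/4$ when $\alpha\le1/4$. Let $f=-1$ on the first four states and $f=1$ on the others. As $\alpha\to0$, the variance of $f$ tends to $72/121$, and a stationary step changes $f$ with probability $(12/11+o(1))\alpha^2$. For small $\alpha$ the pair is therefore $(\lfloor\alpha^{-2}/20\rfloor,\frac12)$-slow.

By Proposition 1, every accurate standard sampler with two agents needs order $\alpha^{-2}$ steps, as does plain MH. In the three parts $\{1,2,3,4\}$, $\{4,5\}$ and $\{5,6,7\}$, all expected hitting times are $O(1/\alpha)$. By Proposition 3, three agents need only $O(1/\alpha)$ steps, which is optimal.

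The published experiment splits the space in two at state 4. From equilibrium, the agent on $\{4,\dots,7\}$ visits that state within $M$ steps with probability at most $3\alpha(1+M\alpha)/(1-\alpha)$. This is below $0.004$ for $\alpha=3\cdot10^{-4}$ and $M=10^4$. The reported speedup therefore does not describe a typical equilibrium run with estimated weights.

### 3.4 Discussion and Developments

Among standard samplers, no cover or merging rule can improve the order of the best speedup already achieved by (1). A cost polynomial in $\log T$ requires at least order $\log T/\log\log T$ standard or swapping agents. Four seeded agents can reach cost $O(\log^2T)$, and three cannot go below order $\sqrt T$.

The scope of the lower bounds should be kept in mind. They do not cover rules that evaluate the target density, as in VanDerwerken and Schmidler (2013) and Basse et al (2016), or samplers that temper it. The power-law bounds also do not cover rules that record rejected exits from a part, as in Park (2026). The tolerance in Proposition 1 is small and has not been optimized.

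Two questions remain. We have not found the sharp dependence on $W$ for swapping samplers. The cascade is also a constructed example, and we do not know which natural targets admit a similar cover.

# A Theoretical Results

All chains are as in Section 2: finite and reversible, with holding probabilities at least $1/4$. No constant depends on the size of $\mathsf S$. The first proposition gives the lower bounds.

**Proposition 1** *Let $0<\delta\le1$ and $0<\varepsilon\le10^{-5}\delta^2$. There is a $c>0$, depending only on $\delta$, such that the following holds for every $(T,\delta)$-slow pair and every $\varepsilon$-accurate sampler with at most $W$ agents.*

1. *If the sampler is standard, then $N\ge cF_{\lceil W/2\rceil}(T)$.*
2. *If it is swapping, then $N\ge cF_W(T)$.*
3. *If it is seeded, then $N\ge cT$ for $W=1$, $N\ge c\sqrt T$ for $W\le3$, and $N\ge c\log^2T$ for all $W$.*

*The bound $N\ge c\log^2T$ also holds for every $\varepsilon$-accurate procedure whose only access to $g$ is through $N$ draws from adaptively chosen rows of $P^g$.*

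The second proposition shows that all these orders are attained.

**Proposition 2** *Let $0<\varepsilon<1$, $T\ge2$ and $W\ge1$. In each case below there are a $(T,\frac12)$-slow pair and an $\varepsilon$-accurate sampler on a linked cover with at most $W$ parts.*

1. *A standard sampler with $N\le\kappa F_{\lceil W/2\rceil}(T)$. It uses the rule (1) and works from all starting states, and the pair does not depend on $W$.*
2. *A swapping sampler with $N\le\kappa T^{1/W}$.*
3. *A seeded sampler with $N\le\kappa T$ for $W=1$, $N\le\kappa\sqrt T$ for $W\in\{2,3\}$, and $N\le\kappa\log^2T$ for $W\ge4$.*

*The constant $\kappa$ depends only on $\varepsilon$ in cases 1 and 3, and on $\varepsilon$ and $W$ in case 2.*

The first case rests on a finite-sample bound for the original rule.

**Proposition 3** *Let $0<\varepsilon<1$. Consider a linked cover in which consecutive parts share exactly one state and other parts are disjoint. Suppose that all expected hitting times of all the chains $P^g_{C_j}$ are at most $t_*$, where $t_*\ge1$. Then the rule (1) is $\varepsilon$-accurate from all starting states with $N\le\kappa W^2t_*$, where $\kappa$ depends only on $\varepsilon$.*

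# B Proofs

Put $Q(x,y)=\pi(x)P(x,y)$ and

$$\mathcal E_C(\psi,\psi')=\frac12\sum_{x,y\in C}Q(x,y)(\psi(x)-\psi(y))(\psi'(x)-\psi'(y)).$$

Write $\mathcal E_C(\psi)=\mathcal E_C(\psi,\psi)$ and $\mathcal E=\mathcal E_{\mathsf S}$. We use three standard facts about reversible chains; see Aldous and Fill (2002) and Bovier and den Hollander (2015).

- (F1) The expected commute time between two states is at most the total mass times the sum of $1/w$ along any path joining them.
- (F2) If removing the edge $xy$ disconnects the graph, the expected time from $x$ to $y$ is the mass on the side of $x$ divided by $w(x,y)$.
- (F3) For disjoint $D,A\subset C$, let $e(x)$ be the probability that $P_C$ started at $x\in D$ hits $A$ before returning to $D$. Then $\sum_{x\in D}\pi(x)e(x)\le\mathcal E_C(\psi)$ whenever $\psi=0$ on $D$ and $\psi=1$ on $A$. This is the Dirichlet principle.

The value of $\kappa$ may change from line to line.

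## B.1 Proof of Proposition 1

Put $a=\delta/12$ and $\bar f=f-\pi(f)$. Probabilities in this section refer to $g=0$ unless stated otherwise. We first establish five lemmas.

**Lemma 1 (Two Sides)** *There is a function $v$ with $\mathcal E(v)\le1/T$ such that, for both signs $\sigma$, the function $u_\sigma=\frac12(\sigma v-a)_+$ takes values in $[0,1]$ and satisfies $\sigma\pi(\bar fu_\sigma)\ge a^2/2$.*

*Proof* Let $v=(I+T(I-P))^{-1}\bar f$. This resolvent is a Markov kernel preserving $\pi$, so $|v|\le2$ and $\pi(v)=0$. Also

$$T\mathcal E(v)\le\pi(\bar fv)\le\pi(\bar f^2)\le1 .$$

Put $k_T(\lambda)=T^{-2}\sum_{s,t=1}^T\lambda^{|s-t|}$. For $\lambda\in[0,1]$ we have $k_T\le1$ and $T(1-\lambda)k_T\le2$. For $\lambda\in[-1,0)$ we have $k_T\le1/T$, and the same two bounds follow. Hence $k_T(\lambda)\le3/(1+T(1-\lambda))$. The spectral theorem and slowness give

$$\delta\le3\pi(\bar fv)=3\pi(fv)\le3\pi(|v|).$$

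Since $\pi(v)=0$, we get $\pi((\sigma v)_+)\ge\delta/6=2a$, and so $\pi(u_\sigma)\ge a/2$. Finally,

$$\sigma\pi(\bar fu_\sigma)=\pi(\sigma v\,u_\sigma)+T\mathcal E(\sigma v,u_\sigma)\ge a\,\pi(u_\sigma),$$

because $u_\sigma$ is a nondecreasing function of $\sigma v$ and vanishes unless $\sigma v>a$. ∎

The sets $A_\sigma=\{\sigma v>a\}$ are the two sides of the bottleneck.

**Lemma 2 (Crossing)** *Let $X$ be a $P_C$-chain and $\tau$ a stopping time. Suppose that $\sum_{t<M}\mathbb P(\tau\le t,\,X_t=x)\le H\pi(x)$ for all $x$. Then the probability that, between times $\tau$ and $M$, the chain visits $\{\sigma v\le0\}$ and later $A_\sigma$ is at most $H/(a^2T)$.*

*Proof* Let $D=C\cap\{\sigma v\le0\}$. On this event there is a time $t\in[\tau,M)$ with $X_t\in D$, after which the chain hits $A_\sigma$ before returning to $D$. By the Markov property the probability is at most $H\sum_{x\in D}\pi(x)e(x)$. Apply (F3) with $\psi=\min\{1,(\sigma v)_+/a\}$. ∎

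The next lemma is an instance of Le Cam's two-point method. Fix a start that is admissible for every $g$. Divide the agents into an *active* and an *idle* group that run independently of each other. Let $h\ge0$ be such that the active agents together make, in expectation, at most $h(x)\pi(x)$ steps from each state $x$. Define

$$\mathcal I(\varphi)=\sum_{x,y}h(x)Q(x,y)\big(\varphi(x)-\varphi(y)\big)_+^2 ,$$

where the sum is over the pairs that lie in a common active part.

**Lemma 3 (Hidden Reweighting)** *The sampler is not $\varepsilon$-accurate if there are a sign $\sigma$ and a function $\varphi:\mathsf S\to[0,1]$ such that*

*(i) $\pi(1-\varphi)\le a^2/8$;*

*(ii) $h\le T$ wherever $\varphi>0$;*

*(iii) $\mathcal I(\varphi)\le4$;*

*(iv) with probability at least $1/5$, no idle agent visits $A_\sigma\cap\{\varphi>0\}$.*

*Proof* Take $g=u_\sigma\varphi/25$. By Lemma 1, (i) and $|\bar f|\le2$,

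$$|\pi^g(f)-\pi(f)|=\frac{|\pi(\bar fg)|}{1+\pi(g)}\ge\frac1{50}\Big(\frac{a^2}2-\frac{a^2}4\Big)=\frac{\delta^2}{28800}>2\varepsilon .$$

Let $\mathbb P^0$ and $\mathbb P^g$ be the two laws of the data. Accuracy would imply $\sum\min\{\mathbb P^0,\mathbb P^g\}\le0.1$, where the sum is over all outcomes.

For $y\ne x$ write $P^g(x,y)=P(x,y)(1-d_{xy})$, and put $d_{xx}=0$. Then $0\le d_{xy}\le\min\{\frac12,(g(x)-g(y))_+\}$. We bound relative entropy by the $\chi^2$-divergence and use $P^g_C(x,x)\ge1/4$:

$$\begin{aligned}\mathrm{KL}\big(P_C(x,\cdot)\,\|\,P^g_C(x,\cdot)\big)&\le2\sum_{y\in C}P(x,y)d_{xy}^2+4\Big(\sum_{y\in C}P(x,y)d_{xy}\Big)^2\\&\le6\sum_{y\in C}P(x,y)\big(g(x)-g(y)\big)_+^2 .\end{aligned}$$

The start, the schedule and the swap rule do not depend on $g$. By the chain rule, the relative entropy between the two laws of the active data is at most $6\mathcal I(g)$. Now

$$25\big(g(x)-g(y)\big)_+\le\varphi(x)\big(u_\sigma(x)-u_\sigma(y)\big)_++\big(\varphi(x)-\varphi(y)\big)_+ .$$

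Since $\mathcal E(u_\sigma)\le1/(4T)$, conditions (ii) and (iii) give

$$6\mathcal I(g)\le\frac{12}{625}\big(T\mathcal E(u_\sigma)+\mathcal I(\varphi)\big)\le\frac{51}{625}<\frac18 .$$

By Pinsker's inequality, the two laws of the active data are within $1/4$ in total variation.

The rows of $P^g_C$ and $P_C$ agree wherever $g=0$. Idle trajectories that avoid $\{g>0\}$ therefore have the same probability under both laws. By (iv) and independence,

$$\sum\min\{\mathbb P^0,\mathbb P^g\}\ge\tfrac15\cdot\tfrac34>0.1 .\qquad∎$$

**Lemma 4 (Ladder)** *Let the sampler be $\varepsilon$-accurate, let $\pi(h)\le4N$, and let $0<H\le T$. Suppose that $h$ takes at most $r$ distinct values in $(0,H)$. Suppose also that, for some $\sigma$, no idle agent visits $A_\sigma$ with probability at least $1/5$. Then*

$$H\le32a^{-2}N\big(1+\sqrt N/r\big)^{2r},$$

*where the last factor is read as 1 if $r=0$.*

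*Proof* Put $H_0=32N/a^2$. We may assume $H>H_0$. Consider any $\varphi:\mathsf S\to[0,1]$ that equals 1 on $\{h\le H_0\}$ and 0 on $\{h\ge H\}$. It satisfies (i) by Markov's inequality, and it also satisfies (ii) and (iv). Lemma 3 therefore forces $\mathcal I(\varphi)>4$.

If $h$ took no value in $(0,H_0]$, the indicator of $\{h=0\}$ would be such a function, with $\mathcal I=0$. Hence $r\ge1$, and $h$ takes at most $r-1$ values in $(H_0,H)$. List them together with the endpoints as

$$H_0=t_0<t_1<\dots<t_{r'}=H,\qquad r'\le r .$$

Put $d_l=\sqrt{t_l/t_{l-1}}-1$ and $\Lambda=\sum_ld_l$. Define $\varphi(x)=1-\Lambda^{-1}\sum_{l\le i}d_l$ when $h(x)$, truncated to $[H_0,H]$, equals $t_i$.

If $\varphi(x)>\varphi(y)$, the indices $i$ of $x$ and $j$ of $y$ satisfy $i<j$. Then $h(x)\le t_i$ and $h(y)\ge t_j$, and

$$\Lambda\big(\varphi(x)-\varphi(y)\big)=\sum_{i<l\le j}d_l\le\prod_{i<l\le j}(1+d_l)=\sqrt{t_j/t_i}.$$

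Thus $h(x)(\varphi(x)-\varphi(y))^2\le h(y)/\Lambda^2$. Summing gives $4<\mathcal I(\varphi)\le\pi(h)/\Lambda^2$, so $\Lambda<\sqrt N$. By the inequality of arithmetic and geometric means,

$$\sqrt{H/H_0}=\prod_l(1+d_l)\le(1+\Lambda/r)^r .\qquad∎$$

A weighted sum of $r$ indicators can take $2^r$ values. The last lemma removes this difficulty.

**Lemma 5 (Rounding)** *Let $0\le h_1\le\dots\le h_r$, let $s_i=h_1+\dots+h_i$, and let $h^0=\sum_jh_j\mathbb I_{C_j}$. There is a function $h$ with $h^0\le h\le2h^0$ whose positive values are among $s_1,\dots,s_r$.*

*Proof* Put $s_0=0$ and let $h(x)=s_i$, where $i$ is the smallest index with $s_i\ge h^0(x)$. If $i\ge1$, then $h^0(x)>s_{i-1}$, so $x\in C_j$ for some $j\ge i$. Hence $h_i\le h^0(x)$ and $s_i=s_{i-1}+h_i\le2h^0(x)$. ∎

Since $F_r$ decreases in $r$, we may assume below that there are exactly $W$ agents.

### *B.1.1 Standard Samplers*

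Let $k=\lceil W/2\rceil$. For each $j$ choose a sign $\sigma_j$ with $\pi(\sigma_jv\le0\mid C_j)\ge1/2$. Start agent $j$ from

$$\nu_j=\pi(\,\cdot\mid C_j\cap\{\sigma_jv\le0\}).$$

Then $\nu_j\le2\pi(\cdot\mid C_j)\le4\pi^g(\cdot\mid C_j)$, so the start is admissible for all $g$. The law of agent $j$ stays below $2\pi(\cdot\mid C_j)$. Its expected number of steps from $x\in C_j$ is therefore at most $h_j\pi(x)$, where $h_j=2M_j/\pi(C_j)$.

Number the agents so that $h_1\le\dots\le h_W$. Let $p\ge0$ be the largest index with $h_1+\dots+h_p\le a^2T/2$. If $p=W$, then Lemma 3 with all agents active and $\varphi\equiv1$ contradicts accuracy. Hence $p\le W-1$, and

$$h_j>H:=\frac{a^2T}{2W}\qquad\text{for all }j>p .$$

Let $\sigma$ be a most frequent sign among $\sigma_1,\dots,\sigma_p$. Declare idle the agents $j\le p$ with $\sigma_j=\sigma$. By Lemma 2 with $\tau=0$, the probability that any of them visits $A_\sigma$ is at most $1/2$.

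At most $\lfloor(W-1)/2\rfloor=k-1$ of the first $p$ agents are active. Lemma 5, applied to the active agents, gives an $h$ with $\pi(h)\le4N$ that takes at most $k-1$ values in $(0,H)$. Since $W\le\min\{2k,N\}$, Lemma 4 yields

$$T\le64a^{-4}\min\{2k,N\}\,N\Big(1+\frac{\sqrt N}{k-1}\Big)^{2(k-1)}.\tag{4}$$

Put $s=\sqrt N/k$, so that the last factor is at most $(1+2s)^{2k-2}$. The constants below depend only on $a$. If $s\ge1$, then (4) gives

$$T\le128a^{-4}k^3(3s)^{2k}\le(\kappa s)^{2k}.$$

If $s<1$, then (4), $N\ge1$ and convexity of the exponential give

$$T\le64a^{-4}N^2e^{4\sqrt N}\le e^{2\kappa\sqrt N}=(e^{\kappa s})^{2k}\le(1+e^\kappa s)^{2k}.$$

In both cases $k(T^{1/(2k)}-1)$ is at most a constant times $\sqrt N$. This proves part 1.

### *B.1.2 Swapping Samplers*

Start from the product of the laws $\pi(\cdot\mid C_j)$. It is admissible for all $g$, and it is preserved by every operation when $g=0$. Let $M_j$ be the expected number of steps of agent $j$, put $h_j=M_j/\pi(C_j)$, and let all agents be active.

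If $\sum_jh_j\le T$, then Lemma 3 with $\varphi\equiv1$ contradicts accuracy. So the function $h$ from Lemma 5 takes at most $W-1$ values in $(0,T)$. Lemma 4 with $H=T$ implies (4) with $k=W$. The calculation above then proves part 2.

### *B.1.3 Seeded Samplers*

First let $W$ be arbitrary. Let all agents be active, and let $h(x)\pi(x)$ be the exact expected number of steps from $x$. Lemma 4 with $H=T$ and $r=|\mathsf S|$ gives

$$T\le32a^{-2}Ne^{2\sqrt N},$$

and hence $N\ge c\log^2T$. With no idle agents, Lemmas 3 and 4 use the sampler only through the chain rule for relative entropy. The bound therefore also holds for adaptively chosen draws, with $\mathsf S$ as the only part.

Now let $W\le3$. Let $X^j$ be the chain of agent $j$, continued indefinitely. Put $\beta=1-1/(2N)$, so that $\beta^N\ge1/2$, and define

$$G_j(y)=\frac1{\pi(y)}\sum_{t\ge0}\beta^t\,\mathbb P(X^j_t=y).$$

Then $\pi(G_j)=2N$, and agent $j$ makes at most $2G_j(y)\pi(y)$ expected steps from $y$. By reversibility,

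$$(I-\beta P_{C_j})G_j=\mathbb I_{\{x_j\}}/\pi(x_j)\quad\text{on }C_j.\tag{5}$$

Let $H=a^2T/40$ and $L_j=\{G_j>H\}$. Then $\pi(L_j)\le2N/H$.

*Outside $L_j$, agent $j$ is unlikely to see both sides.* Let $\tau$ be its first time outside $L_j$, and put

$$G'(y)=\frac1{\pi(y)}\sum_{t\ge0}\beta^t\,\mathbb P(\tau\le t,\,X^j_t=y).$$

Since $X^j_\tau\notin L_j$, reversibility gives $G'=\beta P_{C_j}G'$ on $L_j$. A positive maximum of $G'$ is therefore attained outside $L_j$, where $G'\le G_j\le H$. Thus $G'\le H$ everywhere, and Lemma 2 applies with $2H$.

Allowing for both orders, the agent visits both $A_+\setminus L_j$ and $A_-\setminus L_j$ with probability at most $4H/(a^2T)=0.1$. Hence there is a sign $\sigma_j$ such that it avoids $A_{\sigma_j}\setminus L_j$ with probability at least $0.45$.

*One agent cannot measure a side alone.* Since $W\le3$, we can number the agents so that all but the first have the same sign $\sigma$. Declare these idle. Put

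$$L=\bigcup_{j\ge2}L_j,\qquad h=2G_1,\qquad H_0=\frac{32N}{a^2},\qquad\varphi=\Big(1-\frac{G_1}{H_0}\Big)_+\mathbb I_{\mathsf S\setminus L}.$$

Suppose that

$$2H_0\le T\qquad\text{and}\qquad H_0\,\pi(L)\le1.\tag{6}$$

We check the conditions of Lemma 3. Condition (i) holds because $\pi(1-\varphi)\le(2N+1)/H_0\le a^2/8$. Condition (ii) holds because $h<2H_0$ wherever $\varphi>0$. Condition (iv) holds because $0.45^2>1/5$.

For (iii), put $\psi=\min\{G_1,H_0\}$. By (5),

$$\mathcal E_{C_1}(\psi)\le\mathcal E_{C_1}(G_1,\psi)\le\sum_{x\in C_1}\pi(x)\psi(x)\,(I-\beta P_{C_1})G_1(x)=\psi(x_1)\le H_0 .$$

Only pairs with $\varphi(x)>0$ contribute to $\mathcal I(\varphi)$. Those with $y\in L$ contribute at most $2H_0\pi(L)\le2$. The others contribute at most $2\mathcal E_{C_1}(\psi)/H_0\le2$. So (iii) holds.

An accurate sampler must therefore violate (6). Either $N>a^2T/64$, or $H_0\pi(L)>1$. The second alternative is impossible for $W=1$, since $L$ is then empty. For $W\le3$ we have $\pi(L)\le4N/H$, so it implies $N^2>a^4T/5120$. This proves part 3. ∎

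## B.2 Proof of Proposition 3

**Lemma 6 (Visits)** *Let $P'$ be an irreducible chain with stationary law $\mu$ and expected hitting times at most $t_*$. Let $M\ge t_*$, let $Z$ be the number of visits to $z$ at times $0,\dots,M-1$, and put $Y=Z/(M\mu(z))$. From any start,*

$$|\mathbb EY-1|\le t_*/M,\qquad\mathbb E(Y-1)^2\le8t_*/M .$$

*Proof* Let $\psi(x)\in[0,t_*]$ be the expected hitting time of $z$ from $x$. The mean return time to $z$ is $1/\mu(z)$, so $P'\psi-\psi=\mathbb I_{\{z\}}/\mu(z)-1$. Therefore

$$M(Y-1)=\psi(X_M)-\psi(X_0)-D,\qquad D=\sum_{t<M}\big(\psi(X_{t+1})-P'\psi(X_t)\big).$$

The summands of $D$ are martingale differences, which gives the first bound. We have $P'\psi=\psi-1$ off $z$ and $\psi(z)=0$, so $(P'\psi)^2\ge\psi^2-2t_*$ everywhere. Hence

$$\mathbb ED^2=\sum_{t<M}\mathbb E\big[\psi(X_{t+1})^2-(P'\psi(X_t))^2\big]\le t_*^2+2Mt_* .$$

It follows that $M^2\,\mathbb E(Y-1)^2\le4t_*^2+4Mt_*\le8Mt_*$. ∎

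**Lemma 7 (Products of Ratios)** *Let $(Y_i^-,Y_i^+)$ be finitely many independent pairs with $|\mathbb EY_i^\pm-1|\le\gamma_i$ and $\mathbb E(Y_i^\pm-1)^2\le\gamma_i$. Let $\gamma=\sum_i\gamma_i$ and $0<\eta\le1$. Outside an event of probability at most $24\gamma/\eta^2$, all the $Y_i^\pm$ and all the products $\prod_{i\le j}Y_i^+/Y_i^-$ lie in $[e^{-\eta},e^\eta]$.*

*Proof* We may assume $\gamma\le\eta^2/24$. By Markov's inequality, $\sum_{i,\pm}(Y_i^\pm-1)^2\le\eta^2/4$ outside an event of probability $8\gamma/\eta^2$. In that case every $|Y_i^\pm-1|\le\eta/2$. Since $|\log y-(y-1)|\le(y-1)^2$ for $|y-1|\le1/2$, we get $|\log Y_i^\pm|\le\eta$. Moreover, the logarithm of the $j$th product is within $\eta/4$ of $\sum_{i\le j}(Y_i^+-Y_i^-)$.

The means of these sums are at most $2\gamma\le\eta/4$ in absolute value, and their variances are at most $4\gamma$. By Kolmogorov's maximal inequality, all the sums are within $\eta/2$ of their means outside an event of probability $16\gamma/\eta^2$. ∎

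To prove the proposition, put $Y_j(x)=Z_j(x)/(M\pi^g(x\mid C_j))$. Let $Y_j^-$ and $Y_j^+$ be its values at $\Delta_{j-1}$ and $\Delta_j$, with $Y_1^-=Y_W^+=1$. Up to a common factor, the weight (1) equals

$$\pi^g(x)\,Y_j(x)\,\Gamma_j,\qquad\Gamma_j=\frac1{Y_j^-}\prod_{i<j}\frac{Y_i^+}{Y_i^-}.$$

By Lemmas 6 and 7, all $\Gamma_j$ lie in $[e^{-2\eta},e^{2\eta}]$ outside an event of probability $192Wt_*/(M\eta^2)$. By Lemma 6 and Markov's inequality,

$$\sum_j\sum_{x\in C_j\setminus\Delta_{j-1}}\pi^g(x)\,|Y_j(x)-1|\le\eta$$

outside an event of probability $\eta^{-1}\sqrt{8t_*/M}$. When both statements hold, the normalized weights are within $O(\eta)$ of $\pi^g$ in total variation. Take $\eta$ to be a small multiple of $\varepsilon$ and $M=\lceil\kappa Wt_*\rceil$ with $\kappa$ large. ∎

## B.3 Proof of Proposition 2

### *B.3.1 Standard Samplers*

Use the double well with $n=\lceil\log_2T\rceil$, and the cover (2) with $k=\min\{\lceil W/2\rceil,n\}$.

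The part $[\ell_{i-1},\ell_i]$ has mass $O(2^{\ell_i})$, and the sum of $1/w^g$ along it is $O(2^{-\ell_{i-1}})$. The same holds for its mirror image, and for the middle part with $i=1$ and $\ell_0=0$. By (F1), all expected hitting times are $O(2^{n/k})=O(T^{1/k})$. Proposition 3 gives $N\le\kappa k^2T^{1/k}$.

Since $k\le n\le2\log_2T$, we have $T^{1/(2k)}\ge2^{1/4}$. Hence $k^2T^{1/k}=O(F_k(T))$, which settles the case $k=\lceil W/2\rceil$. Otherwise $k=n$, and $N\le\kappa\log^2T\le4\kappa F_{\lceil W/2\rceil}(T)$. This proves part 1, and also part 3 for $W=1$.

### *B.3.2 Swapping Samplers*

Use the cover (3), with $\ell$ the larger of $\lceil W^{-1}\log_2T\rceil$ and a sufficiently large constant depending on $\varepsilon$. Put $R=2^\ell\le\kappa T^{1/W}$ and $\mu_j=\pi^g(\cdot\mid C_j)$. In this subsection $\kappa$ may depend on $W$.

The joint chain is reversible with respect to $\Pi=\mu_1\otimes\dots\otimes\mu_W$. Let $\mathcal D$ be its Dirichlet form. We claim that

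$$\mathbb V_\Pi[\psi]\le\kappa R\,\mathcal D(\psi)\quad\text{for all }\psi.\tag{7}$$

Let $\mathcal D_j(\psi;x_{-j})$ be the Dirichlet form of $P^g_{C_j}$ under $\mu_j$, applied to coordinate $j$ with the other coordinates fixed at $x_{-j}$. Its mean under $\Pi$ is at most $(2W-1)\mathcal D(\psi)$. As in Section B.3.1, the mass of $C_j$ times the sum of $1/w^g$ along a connected component of $C_j$ is $O(R)$. By the Cauchy–Schwarz inequality,

$$\big(\psi(x)-\psi(x')\big)^2\le\kappa R\,\mathcal D_j(\psi;x_{-j})\tag{8}$$

whenever $x'$ is obtained from $x$ by moving agent $j$ within a component.

Call $\pm j\ell$ the *corners* of $C_j$. Each has $\mu_j$-probability at least $1/8$. Draw $X\sim\Pi$ and move the agents, one at a time, to the corners of their own signs, ending at $X^*$. Every intermediate configuration has law at most $8^W\Pi$. Thus (8) gives

$$\mathbb E\big(\psi(X)-\psi(X^*)\big)^2\le\kappa R\,\mathcal D(\psi).$$

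It remains to compare configurations in which every agent is at a corner. Any two are connected by a number of moves bounded in terms of $W$, each of one of two kinds.

- *Reverse the sign of agent 1.* This is covered by (8), since $C_1$ is connected.
- *Exchange the signs of agents $j$ and $j+1$.* Move agent $j+1$ inward to absolute value $j\ell$, swap, and move it outward again. The first and last stages are covered by (8). The swap has probability $1/(2W-1)$ and starts from a configuration of $\Pi$-probability at least $8^{-W}/R$.

In each use of (8) here the other agents are at corners, so $\mathcal D_j(\psi;x_{-j})\le\kappa\mathcal D(\psi)$. Every stage therefore has squared increment at most $\kappa R\mathcal D(\psi)$. This proves (7).

By (7), the stationary average of $f$ along agent $W$ over $N$ operations has variance at most $\kappa R/N$. A warm start has density at most $4^W$ with respect to $\Pi$. Finally,

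$$|\mu_W(f)-\pi^g(f)|\le2\pi^g(\mathsf S\setminus C_W)=O(1/R),$$

which is at most $\varepsilon/2$ by the choice of $\ell$. Chebyshev's inequality with $N$ a large multiple of $R$ proves part 2.

### *B.3.3 Seeded Samplers*

Let $B$ be a large integer depending only on $\varepsilon$. In the cascade take $K=Bn$. For two agents take $b=\omega=\lceil B\sqrt T\rceil$, and for four agents take $\omega=n=\lceil\log_2T\rceil+B$. In both cases $\omega\ge B$ and $\omega w_n\ge BT$. All constants in the $O$-terms below are absolute.

*Slowness.* Since $b\ge2$, the states other than $z_\pm$ have total mass $O(w_n)$. Their probability is $O(1/B)$ under every $\pi^g$.

Let $\tilde f=1$ on the stars of the positive layers and $\tilde f=-1$ elsewhere. The edges across which $\tilde f$ changes have total conductance at most 6. So $\tilde f$ changes during $T$ stationary steps with probability $O(T/(\omega w_n))=O(1/B)$. Also $\pi(|f-\tilde f|)=O(1/B)$. The $T$-step average of $f$ thus has mean zero and mean absolute value $1-O(1/B)$. Its variance is at least $1/2$ for large $B$.

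*Accuracy.* For now let the agents run indefinitely. The successive departures from a hub, each with its ensuing trip if there is one, are independent and identically distributed. They are also independent between hubs.

A hub of layer $i$ has at most two leaks, each with $w^g\le2w_i/K$, and at least three spokes. A departure is therefore a leak with probability at most $2/K$. The numbers $J_q$ are independent, and

$$\mathbb P(J_q\le r)\le2(r+1)/K\qquad(r\ge0).$$

Let $J_i^*$ be the largest $J_q$ in layer $i$. In a layer with two hubs,

$$\mathbb E\frac1{J_i^*+1}=\sum_{r\ge0}\frac{\mathbb P(J_i^*\le r)}{(r+1)(r+2)}\le\sum_{r<K}\frac4{K^2}+\frac1{K+1}\le\frac5K .$$

In the two end layers the same identity gives $O(K^{-1}\log K)$.

Condition on all the $J_q$. The selected path is then fixed. The kept trips are independent, and each has the law of a departure conditioned not to be a leak.

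Let $s_q$ be the sum of $w^g$ over the spokes at $q$. A trip from $q$ goes to the state $o$ with probability $w^g(q,o)/s_q\ge1/8$. It stays there for a geometric time with mean $m^g(o)/w^g(q,o)$. The time it spends at $o$ therefore has mean $m^g(o)/s_q$, and second moment at most 16 times the squared mean.

Suppose all $J_i^*\ge1$, and let $Y_i^\pm$ be $Z_i^\pm$ divided by its conditional mean. Then $Y_i^\pm$ has conditional mean 1 and conditional variance at most $16/J_i^*$. The product of the ratios of the means telescopes, so

$$\hat\rho=\rho\prod_i\frac{Y_i^+}{Y_i^-},\qquad\rho=\frac{m^g(z_+)}{m^g(z_-)} .$$

By Lemma 7, the event $|\log(\hat\rho/\rho)|\le\varepsilon$ fails with conditional probability at most $768\,\varepsilon^{-2}\sum_i(J_i^*+1)^{-1}$. This bound holds trivially if some $J_i^*=0$. Its expectation is

$$O\Big(\frac{n+\log K}{\varepsilon^2K}\Big)=O\Big(\frac{\log B}{\varepsilon^2B}\Big),$$

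which is below $0.04$ for large $B$.

The output is $\tanh(\frac12\log\hat\rho)$. On the good event it is within $\varepsilon/2$ of $(\rho-1)/(\rho+1)$. The latter is within $O(1/B)$ of $\pi^g(f)$, so the error is at most $\varepsilon$ for large $B$.

*Running time.* For a hub $q$ in layer $i(q)$, let $U_q$ be the union of the stars on its route up to and including that of $q$. By (F2), the expected time from $q$ to the next hub of the route is at most $2Km(U_q)/w_{i(q)}$. By then all the data needed from $q$ have been collected.

At the last hub $q$ of the route, at most $K$ departures are needed. The wait before a departure, together with the ensuing trip if there is one, has expected duration equal to the $m^g$-mass of the star divided by the total $w^g$-conductance at $q$. This is at most $2m(U_q)/w_{i(q)}$. The expected time until the agent has collected all its data is therefore at most

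$$2K\sum_{q\text{ on the route}}\frac{m(U_q)}{w_{i(q)}} .$$

With two agents the sum has three terms, each $O(b)$, so the bound is at most $\kappa\sqrt T$. With four agents the masses grow geometrically along a route. There are $O(n)$ terms of size $O(1)$, and at most one term of size $O(n)$, from an end state. The bound is then $O(Kn)\le\kappa\log^2T$.

Let every agent run for 400 times the largest of these bounds. By Markov's inequality, all the data are collected with probability at least $0.99$. The total probability of failure is at most $0.05$, which proves part 3. ∎

## References

Aldous D, Fill JA (2002) Reversible Markov chains and random walks on graphs. Unfinished monograph

Basse G, Smith A, Pillai N (2016) Parallel Markov chain Monte Carlo via spectral clustering. Proc AISTATS, PMLR 51:1318–1327

Bovier A, den Hollander F (2015) Metastability: a potential-theoretic approach. Springer

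Dinner AR, Thiede EH, Van Koten B, Weare J (2020) Stratification as a general variance reduction method for Markov chain Monte Carlo. SIAM/ASA J Uncertain Quantif 8. arXiv:1705.08445

Dupuis P, Wu GJ (2020) Analysis and optimization of certain parallel Monte Carlo methods in the low temperature limit. arXiv:2011.05423

Ge R, Lee H, Risteski A (2018) Simulated tempering Langevin Monte Carlo II: an improved proof using soft Markov chain decomposition. arXiv preprint

Geyer CJ (1991) Markov chain Monte Carlo maximum likelihood. Proc 23rd Symposium on the Interface

Glasserman P, Heidelberger P, Shahabuddin P, Zajic T (1999) Multilevel splitting for estimating rare event probabilities. Oper Res 47

Hallgren J, Koski T (2014) Decomposition sampling applied to parallelization of Metropolis–Hastings. arXiv preprint

Kolmogorov V (2018) A faster approximation algorithm for the Gibbs partition function. Proc COLT. arXiv:1608.04223

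Lee H, Santana-Gijzen M, Weare J (2026) Sampling with collective variables: relative error analysis for umbrella sampling under general conditions. arXiv:2610.18717

Madras N, Randall D (2002) Markov chain decomposition for convergence rate analysis. Ann Appl Probab 12

Park J (2026) Modular Markov chain Monte Carlo with application to multimodal sampling. arXiv:2605.01198

Qin Q (2025) On spectral gap decomposition for Markov chains. arXiv:2504.01247

Shirts MR, Chodera JD (2008) Statistically optimal analysis of samples from multiple equilibrium states. J Chem Phys 129

Torrie GM, Valleau JP (1977) Nonphysical sampling distributions in Monte Carlo free-energy estimation: umbrella sampling. J Comput Phys 23

VanDerwerken DN, Schmidler SC (2013) Parallel Markov chain Monte Carlo. arXiv:1312.7479

Virnau P, Müller M (2004) Calculation of free energy through successive umbrella sampling. J Chem Phys 120

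Woodard DB, Schmidler SC, Huber M (2009) Sufficient conditions for torpid mixing of parallel and simulated tempering. Electron J Probab 14:780–804
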